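# Identifying Cointegration Ranks and Integration Orders without Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a $p$-dimensional time series be an unknown function of $k$ latent stochastic trends and of stationary errors, so that its cointegration rank is $p-k$. We estimate $k$ from the frequency with which the series returns near its own earlier values. Suppose that the trends are driftless unit-root processes which, jointly with the errors, obey a conditional central limit theorem in total variation at a polynomial rate. Then the probability of overestimating $k$ tends to zero uniformly over all Borel functions. The estimate is consistent if, in addition, on one proportionately sized ball at each large scale, some linear or coordinatewise monotone transformation of the data is bi-Lipschitz in the trends up to the errors. If this holds globally, $p$ and $k$ may diverge slowly.

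We then treat fractionally integrated linear processes with a smooth innovation density and unknown, possibly different, orders in $(1/2,3/2)$. When the mixing is bi-Lipschitz up to errors of logarithmic size, we consistently estimate the rank and every order. That result permits path-dependent mixing, and its bound $3/2$ cannot be raised. With nine $I(2)$ trends, no estimate of the rank is consistent for all fixed bi-Lipschitz maps.

**Keywords:** Common trends, Fractional integration, $I(2)$, Nonlinear cointegration, Return probabilities.

## 1 Introduction

A multiple time series is cointegrated when it has more components than stochastic trends, and its analysis usually starts by counting those trends. Stock and Watson (1988) and Johansen (1991) gave the classical procedures. Parametric dynamics are avoided by Bierens (1997) and Breitung (2002), among others. Robinson and Yajima (2002) and Chen and Hurvich (2006) allow unknown fractional orders.

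Zhang, Robinson and Yao (2019) write the observations as an unknown matrix times a latent process, whose components may have unknown and different integration orders. They recover the cointegration rank and space by an eigenanalysis, with no model for the latent dynamics and with slowly diverging dimension. Gao and Tsay (2021) allow larger dimensions when the trends are few.

One assumption of functional form remains in this programme, namely that the mixing is linear, and the answer depends on it. If $x_t$ is a random walk and $u_t$ is white noise, then $(x_t,|x_t|+u_t)'$ has one trend but no stationary linear combination. Likewise, series that are linearly cointegrated in logarithms are generally not so in levels.

Work on nonlinear cointegration, reviewed by Tjøstheim (2020), mostly concerns a single relation. Granger and Hallman (1991) and Breitung (2001) allow transformations of the individual series. Park and Phillips (2001) treat parametric regressions. Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009) treat nonparametric ones, relying on repeated visits of the regressor to the same region. Such recurrence fails for three or more random walks.

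For systems, Duffy and Mavroeidis (2024) represent a class of nonlinear autoregressions as nonlinear functions of common trends and equilibrium errors. They point to non-recurrence as an obstacle to nonparametric estimation. The work closest to ours is Duffy and Jiao (2025), who test for the number of trends in a two-regime piecewise affine model whose nonlinearity has known form.

We replace the matrix of Zhang, Robinson and Yao by an unknown function, and ask how much of their programme survives. Under the conditions stated in Sections 3–5, the answers are as follows.

1. With driftless unit-root trends satisfying a total variation limit theorem, one statistic gives an asymptotically valid lower bound on their number for *every Borel function*. It is consistent under a local nondegeneracy condition, which permits cointegrating relations that are nowhere continuous or grow arbitrarily fast. Recurrence is not needed.
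2. If the nondegeneracy is global, the number of trends may be as large as a small multiple of $\log n/\log\log n$, where $n$ is the sample size. With boundedly many trends, the dimension may be a small power of $n$.
3. Under approximately bi-Lipschitz mixing of fractionally integrated linear processes, the entire list of integration orders is identified, provided that they lie in $(1/2,3/2)$.
4. This fails above $3/2$ if the map may depend on the path, and above $7/4$ even for fixed maps. In particular, unknown integer orders and unknown nonlinear mixing cannot both be allowed without restriction.

Several ingredients are borrowed. That return probabilities reveal the dimension of a random walk goes back to Pólya (1921). Their stability under quasi-isometries is studied by Pittet and Saloff-Coste (2000), and Karlsen and Tjøstheim (2001) use return counts for null recurrent chains. Local covariance matrices of nonlinearly mixed diffusions appear in Singer and Coifman (2008), and a maximal local rank is the target of Jacod and Podolskij (2013). Our leave-one-out count is of the kind used in conformal prediction (Vovk, Gammerman and Shafer 2005). Section 4 uses the correlation integral of Grassberger and Procaccia (1983) at a fixed time separation, as in Provenzale et al. (1992). The step that removes all regularity from the mixing function is Lemma 6, a lower bound for return probabilities that holds for every function of a Gaussian random walk.

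Section 2 describes the method and Section 3 its properties for unit roots. Fractional orders are treated in Section 4 and high orders in Section 5. Section 6 concludes, and the Appendix contains all proofs.

## 2 Methods

### 2.1 Setting

We write $|\cdot|$ for the Euclidean norm, $\nabla$ for the difference operator, and $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. We observe the $p\times1$ series

$$
y_t=f(x_t,u_t),\qquad t=1,\dots,n. \tag{2.1}
$$

Here $x_t\in\mathbb R^k$ is a vector of latent trends, with $x_0=0$ and $0\le k\le p$. The latent errors $u_t\in\mathbb R^q$ may be correlated with the increments of $x_t$. The Borel function $f$ is unknown, as are $k$ and $q$. We call $r=p-k$ the cointegration rank. If $q=r$ and $f$ is linear and invertible, (2.1) is the setting of Zhang, Robinson and Yao (2019).

Since $f$ could ignore some trends, we need a counterpart of invertibility. Call a map

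$$
\Pi(y)=\big((By)',\,T_1(y_1),\dots,T_p(y_p)\big)'
$$

a *readout* if $B$ is a matrix and each $T_i$ is monotone, possibly constant, on the range of the $i$th component of $f$. Let $L\ge1$, and let $b\ge0$ be a Borel function on $\mathbb R^q$. We say that the trends are *$(L,b)$-visible* on $\mathcal B\subset\mathbb R^k$ if some readout satisfies

$$
L^{-1}|x-\tilde x|-b(u)-b(\tilde u)\ \le\ |\Pi f(x,u)-\Pi f(\tilde x,\tilde u)|\ \le\ L|x-\tilde x|+b(u)+b(\tilde u) \tag{2.2}
$$

for all $x,\tilde x\in\mathcal B$ and all $u,\tilde u$. The readout is neither known nor estimated. Whatever part of $f$ it discards is unrestricted.

### 2.2 Return frequencies

Put $m=8p+1$. For $v_1,\dots,v_m\in\mathbb R^p$, let $\mathcal N(v_1,\dots,v_m)$ be the intersection of two sets. The first is the smallest closed box, with sides parallel to the axes, that contains these points. The second is

$$
\Big\{\sum_{i=1}^m\alpha_iv_i:\ \sum_{i=1}^m\alpha_i=1,\ \sum_{i=1}^m\alpha_i^2\le1\Big\}. \tag{2.3}
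$$

This is an ellipsoid centred at the mean $\bar v$. Its axes are the eigenvectors of $(1-1/m)\sum_i(v_i-\bar v)(v_i-\bar v)'$, and its squared semi-axes are the eigenvalues.

Choose positive integers $\lambda\ge m$, $J$ and $K$, and set

$$
M=KJ+5\lambda,\qquad \ell=\lfloor n/M\rfloor,\qquad Y_j=y_{j\ell},\qquad \mathcal N_\tau=\mathcal N(Y_{\tau-m+1},\dots,Y_\tau).
$$

For $i=0,\dots,K-1$, the return frequency in block $i$ at horizon $h\le 4\lambda$ is

$$
R_i(h)=\frac1J\sum_{\tau=iJ+\lambda+1}^{(i+1)J+\lambda}1(Y_{\tau+h}\in\mathcal N_\tau).
$$

The motivation is as follows. A $k$-dimensional random walk falls in a small set near its starting point, $h$ steps later, with probability about $(2\pi h)^{-k/2}$ times the volume of the set. Here the set is a preimage under $f$, so its volume is unknown. But the volume cancels when two horizons are compared, and $R_i(\lambda)/R_i(4\lambda)$ should be near $2^k$.

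Balls of a fixed radius would not serve, because for irregular $f$ they may practically never be revisited. The sets $\mathcal N_\tau$ are revisited often enough whatever $f$ is.

### 2.3 Determining cointegration ranks

Define

$$
\hat\kappa_i=\log_2\frac{R_i(\lambda)}{R_i(4\lambda)},\qquad \hat k=\text{the integer nearest to }\max_{0\le i<K}\hat\kappa_i,\qquad \hat r=p-\hat k, \tag{2.4}
$$

with $\hat\kappa_i=0$ if either frequency is zero. We shall show that, with high probability, no block overstates the number of trends. It is therefore enough that all the trends be visible during a single block.

## 3 Asymptotic Properties

### 3.1 When $n\to\infty$ and $p$ is fixed

The first condition concerns only the latent process.

**Condition 1.** The process $(x_t,u_t)$ is adapted to a filtration $\{\mathcal F_t\}$. There are a probability measure $\nu$ and constants $\Lambda,\gamma>0$ such that, for all $t\ge0$ and $\ell\ge1$,

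$$
E\,d_{TV}\Big(\mathcal L\big\{\big(\ell^{-1/2}(x_{t+\ell}-x_t),\,u_{t+\ell}\big)\,\big|\,\mathcal F_t\big\},\ N(0,I_k)\otimes\nu\Big)\le\Lambda\ell^{-\gamma}.
$$

**Remark 1.** The identity covariance is a normalization, since a matrix can be absorbed into $f$. Condition 1 excludes drift, and asks for more than weak convergence. Lemma 10 verifies it, with $\gamma=1/8$, when

$$
\nabla x_t=\sum_{j\ge0}C_je_{t-j},\qquad u_t=\sum_{j\ge0}\Theta_je_{t-j},\qquad \sum_{j}j(\|C_j\|+\|\Theta_j\|)<\infty. \tag{3.1}
$$

Here $\bar C=\sum_jC_j$ satisfies $\bar C\bar C'=I_k$. The $e_t$ are i.i.d. vectors with mean zero, identity covariance, finite third moments, and a density with finite Fisher information. Serial correlation and endogeneity are thus allowed.

**Condition 2.** There are $L\ge1$, $\epsilon>0$ and a function $b$, having a finite moment of some positive order under $\nu$, with the following property. For every sufficiently large $s$, the ball $\{|x|\le s\}$ contains a ball of radius $\epsilon s$ on which the trends are $(L,b)$-visible.

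The readout may change from ball to ball. Outside these balls nothing is assumed about $f$.

**Remark 2.** Let $\nu$ have a finite moment of some positive order. Then Condition 2 holds in each of the following cases.

(a) *Triangular systems.* Let $y_t=A\big((x_t+u_{t1})',\,g(x_t,u_t)'\big)'$, where $A$ is invertible, $u_{t1}$ is a subvector of $u_t$, and $g$ is any Borel function. Take for $B$ the first $k$ rows of $A^{-1}$.

(b) *Unknown scales of measurement.* Let each $y_{it}$ be a strictly monotone function of $F_i(x_t)+u_{it}$, where $F$ is bi-Lipschitz. Take the $T_i$ to be the inverse functions.

(c) *Censoring.* Let $y_{it}=\max\{0,(Ax_t+u_t)_i\}$, where $A$ has rank $k$ and $Av$ has positive entries for some $v$. On a cone around $v$ we have $|f(x,u)-Ax|\le|u|$, so $B=I_p$ will do.

(d) *Homogeneous maps.* Let $y_t=F(x_t)+u_t$, where $F_i$ is positively homogeneous of degree $\beta_i\ge1$. Suppose that $F$ is continuously differentiable near one point $v\ne0$, with Jacobian of rank $k$ there. Near $sv$ take $B=\mathrm{diag}(s^{1-\beta_i})$, for which $BF(x)=sF(x/s)$.

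Condition 2 continues to hold if any Borel functions of $(x_t,u_t)$ are appended to $y_t$.

We choose the tuning parameters so that

$$
K\to\infty,\qquad \lambda/\log n\to\infty,\qquad \log(K\lambda)=o(\log J),\qquad \log J=o(\log n). \tag{3.2}
$$

One may round up $K=\log n$, $\lambda=(\log n)^2$ and $J=\exp\{(\log n)^{1/2}\}$, which involve no unknown constants.

**Theorem 1.** *Let Condition 1 and (3.2) hold.*

(i) *$\sup_fP(\hat k>k)\to0$, where the supremum is over all Borel functions $f:\mathbb R^{k+q}\to\mathbb R^p$.*

(ii) *If Condition 2 also holds, then $P(\hat r=r)\to1$.*

**Remark 3.** Theorem 1 shows that the rank is a property of the law of the observations. Suppose that this law has one representation (2.1) with $k$ trends satisfying Conditions 1 and 2, and another with $k'$ trends satisfying Condition 1 alone. Applying (ii) to the first and (i) to the second gives $k\le k'$. Hence no Borel function of fewer such trends can generate the same data.

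### 3.2 When $n\to\infty$ and $p\to\infty$

All features of the model may now depend on $n$. We use one block.

**Theorem 2.** *Let Condition 1 hold. Let the trends be $(L,b)$-visible on $\mathbb R^k$, with $\nu\{b>\sqrt s\}\le\Lambda s^{-\gamma}$ for all $s\ge1$. If $K=1$, $M\le n$ and*

$$
\lambda\ge128L^4m^3(k+\log n), \tag{3.3}
$$

*then*

$$
P(\hat r\ne r)\le2\Lambda M\ell^{-\gamma}+2\lambda^{2k+2}/J. \tag{3.4}
$$

*In particular, fix $\gamma$, put $\beta=\gamma/(2+\gamma)$, and let $\bar k\ge k$ be a known bound. Take $J=\lceil n^\beta\rceil$ and $\lambda=\lfloor n^{\beta/(4\bar k+4)}\rfloor$. Then $P(\hat r\ne r)=O(n^{-\beta/2})$, provided that $\Lambda\le n^{\beta/2}$ and*

$$
(\bar k+1)\log(pL\log n)\le(\beta/16)\log n. \tag{3.5}
$$

For bounded $\bar k$, (3.5) allows $p$ and $L$ to be small powers of $n$. If $p$ and $L$ are at most powers of $\log n$, it allows $k$ to be a small multiple of $\log n/\log\log n$. We do not claim that these ranges are optimal.

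## 4 Fractional cointegration

We now fix $p$ and let the trends have unknown and different orders. Write

$$
\nabla^{-d}z_t^+=\sum_{l=0}^{t-1}a_l(d)z_{t-l},\qquad a_l(d)=\frac{\Gamma(l+d)}{\Gamma(d)\Gamma(l+1)}.
$$

**Condition 3.** For $1\le i\le k$, $x_{it}=\nabla^{-d_i}z_{it}^+$, where $3/2>d_1\ge\dots\ge d_k>1/2$. Here $z_t=\sum_{j\ge0}C_je_{t-j}$, $\sum_jj\|C_j\|<\infty$, and $\bar C=\sum_jC_j$ has rank $k$. The $e_t$ are i.i.d. vectors with mean zero, identity covariance, and a density with finite Fisher information.

**Condition 4.** There are random variables $L_n\ge1$ and $b_n\ge0$, with $L_n=O_p(1)$ and $b_n=O_p\{(\log n)^a\}$ for some $a$, such that

$$
L_n^{-1}|x_t-x_s|-b_n\le|y_t-y_s|\le L_n|x_t-x_s|+b_n,\qquad 1\le s,t\le n.
$$

**Remark 4.** Condition 4 holds in (2.1) if $f$ is bi-Lipschitz and $\sup_tE\exp(|u_t|^c)<\infty$ for some $c>0$. The errors may have long memory, be nonstationary, and depend on the trends in any way. The map itself may depend on the whole latent path.

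Put $h=\lceil n^{1/(p+2)}\rceil$ and $\theta=(\log n)^{-1/2}$. Let $\mathcal R$ be the set of powers of $2$ in $[h^\theta,h]$, and define

$$
Q(\rho)=\frac1{n-h}\sum_{t=1}^{n-h}1(|y_{t+h}-y_t|\le\rho),\qquad \hat V_j=\max_{\rho\in\mathcal R}\frac{Q(\rho)}{\rho^j},\quad 0\le j\le p.
$$

Over $h$ periods the $i$th trend moves by about $h^{d_i-1/2}$. It turns out that $1/\hat V_j$ has the order of the product of the $j$ largest of these scales. Successive ratios of the $\hat V_j$ therefore take over the role that eigenvalues have under linear mixing. We set

$$
\hat d_j=\frac12+\frac{\log(\hat V_{j-1}/\hat V_j)}{\log h},\quad 1\le j\le p,\qquad \tilde r=\#\{j:\hat d_j\le1/2+2\theta\},
$$

with any convention if the $\hat V_j$ vanish.

**Theorem 3.** *Under Conditions 3 and 4, $P(\tilde r=r)\to1$ and*

$$
\max_{1\le j\le k}|\hat d_j-d_j|=O_p(1/\log n).
$$

**Remark 5.** No gaps between the orders are needed, and ties are allowed. Under Conditions 3 and 4 the list $(d_1,\dots,d_k)$ is thus determined by the law of the observations. The proof uses only the distances $|y_t-y_s|$. It therefore applies to curves or other data in a metric space, with $p$ replaced by any fixed upper bound on $k$.

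## 5 High integration orders

Under linear mixing, high integration orders are no obstacle to identification. Under nonlinear mixing they are. A trend of order above $3/2$ moves ever faster, and a Lipschitz function of several such trends can imitate a random walk.

Let $x_t$ have $k$ independent components $\nabla^{-d}e_{it}^+$, with standard Gaussian white noises $e_{it}$. Let $w_t$ be a scalar standard Gaussian random walk and $u_t$ a scalar standard Gaussian white noise, both independent of $\{x_t\}$.

**Theorem 4.**

(i) *Let $d>3/2$ and $k>2/(d-3/2)$. Then $y_t=(x_t',w_t)'$ satisfies Condition 4, with $b_n=0$, both for the $k+1$ trends $(x_t',w_t)'$ and for the $k$ trends $x_t$.*

(ii) *Let $d>7/4$ and $k>2/(d-7/4)$. For a nonrandom Lipschitz function $g:\mathbb R^k\to\mathbb R$, let $P_{0,g}$ and $P_{1,g}$ be the laws of*

$$
y_t=\big(x_t',\ g(x_t)+u_t\big)'\qquad\text{and}\qquad y_t=\big(x_t',\ g(x_t)+w_t\big)',
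$$

*respectively. There is no sequence of tests $\psi_n(y_1,\dots,y_n)\in\{0,1\}$ such that*

$$
P_{0,g}(\psi_n=1)+P_{1,g}(\psi_n=0)\to0\quad\text{for every Lipschitz }g.
$$

By (i), if $3/2$ in Condition 3 is replaced by any larger number, then for large enough $p$ no estimate can satisfy Theorem 3.

In (ii), both systems use the same bi-Lipschitz map $(x,v)\mapsto(x,g(x)+v)$. The first has rank one and the second has rank zero. The theorem rules out even pointwise consistency, and it covers $d=2$ with $k=9$.

## 6 Conclusions

Under the conditions above, linearity is not needed to count unit-root trends, and neither is continuity of the cointegrating relations. Unknown and different fractional orders can also be recovered under approximately bi-Lipschitz mixing, as long as they lie in $(1/2,3/2)$. Systems with $I(2)$ components require further restrictions on functional form.

These are results on identification and consistency. The estimate (2.4) uses a sparse subsample, our constants are large, and we make no claim about performance at moderate sample sizes. We do not estimate the cointegrating relations themselves. Also left open are the boundary order $3/2$, orders in $(3/2,7/4]$ for fixed maps, and the largest possible growth rate of $k$.

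## 7 Appendix: Technical proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 7.1 Proofs for Section 3.1

Let $\xi_j=(\ell^{-1/2}(x_{j\ell}-x_{(j-1)\ell}),u_{j\ell})$ and $\mu=N(0,I_k)\otimes\nu$. By Condition 1,

$$
d_{TV}\big(\mathcal L(\xi_1,\dots,\xi_j),\ \mathcal L(\xi_1,\dots,\xi_{j-1})\otimes\mu\big)\le\Lambda\ell^{-\gamma}.
$$

Hence the law of $(\xi_1,\dots,\xi_M)$ is within $\Lambda M\ell^{-\gamma}$ of $\mu^{\otimes M}$. At that cost in probability, uniformly in $f$, we may work in the *Gaussian model*

$$
Y_j=f(\sqrt\ell X_j,U_j). \tag{7.1}
$$

Here $X_j$ is a standard Gaussian random walk in $\mathbb R^k$, and the $U_j$ are i.i.d. with law $\nu$ and independent of it.

Let $\mathcal G_j=\sigma(X_i,U_i:i\le j)$, let $\varphi_h$ be the $N(0,hI_k)$ density, and put $N=m+1=8p+2$. When $k=0$, the space $\mathbb R^k$ is a single point of mass one.

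**Lemma 5.** *Of any $N$ points $v_1,\dots,v_N\in\mathbb R^p$, at least half belong to the set $\mathcal N$ formed from the other $m$ points.*

*Proof.* A point lies outside the box of the others only if it is the unique maximum or the unique minimum in some coordinate. There are at most $2p$ such points.

Let $V$ be the $(p+1)\times N$ matrix with columns $\tilde v_i=(1,v_i')'$, and let $H$ be the orthogonal projection onto its row space. Then $VH=V$. If $H_{ii}\le1/2$, it follows that

$$
\tilde v_i=\sum_{j\ne i}\frac{H_{ji}}{1-H_{ii}}\tilde v_j,\qquad \sum_{j\ne i}\Big(\frac{H_{ji}}{1-H_{ii}}\Big)^2=\frac{H_{ii}}{1-H_{ii}}\le1.
$$

The first coordinate shows that the weights sum to one, so $v_i$ lies in the ellipsoid (2.3) of the others. Since $\mathrm{tr}\,H\le p+1$, at most $2p+1$ indices have $H_{ii}>1/2$. There are thus at most $4p+1=N/2$ exceptions. $\square$

**Lemma 6.** *In the Gaussian model, let $\tau\ge\lambda\ge N^2+m$. For every Borel $f$,*

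$$
P(Y_{\tau+1}\in\mathcal N_\tau\mid\mathcal G_{\tau-\lambda})\ge\tfrac12(2N)^{-k}.
$$

*Proof.* The points of a random walk are not exchangeable, but their law dominates a measure with cyclic symmetry. Put $T=\lambda-m+1\ge N^2$ and $z_i=X_{\tau-m+i}-X_{\tau-\lambda}$ for $1\le i\le N$. Given $\mathcal G_{\tau-\lambda}$, the density of $(z_1,\dots,z_N)$ is

$$
(2\pi)^{-Nk/2}T^{-k/2}\exp\Big\{-\frac{|z_1|^2}{2T}-\frac12\sum_{i=2}^N|z_i-z_{i-1}|^2\Big\}.
$$

With the convention $z_0=z_N$, this is at least

$$
G(z)=(2\pi)^{-Nk/2}T^{-k/2}\exp\Big\{-\sum_{i=1}^N\frac{|z_i|^2}{2T}-\frac12\sum_{i=1}^N|z_i-z_{i-1}|^2\Big\}.
$$

The Laplacian of the $N$-cycle has eigenvalues $0$ and $\mu_j=4\sin^2(\pi j/N)$, $1\le j<N$. These satisfy $\prod_j\mu_j=N^2$ and $\sum_j\mu_j^{-1}=(N^2-1)/12$. Therefore

$$
\int G=\prod_{j=1}^{N-1}(\mu_j+T^{-1})^{-k/2}\ge\Big\{N^2\exp\Big(\frac{N^2-1}{12T}\Big)\Big\}^{-k/2}\ge(2N)^{-k}.
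$$

The measure $G(z)\,dz\otimes\nu^{\otimes N}$ is invariant under cyclic shifts of the pairs $(z_i,u_i)$. Put $v_i=f(\sqrt\ell(X_{\tau-\lambda}+z_i),u_i)$. Since $\mathcal N$ is symmetric in its arguments, the $N$ events $\{v_i\in\mathcal N(v_j:j\ne i)\}$ have equal measure. By Lemma 5, each has measure at least $\frac12\int G$. The event with $i=N$ is the one required. $\square$

Let $R_i^*$ be defined like $R_i(4\lambda)$, but counting only those $\tau$ for which $|X_{\tau+4\lambda}-X_\tau|\le\sqrt\lambda/2$.

**Lemma 7.** *In the Gaussian model, let $\lambda\ge N^2+m$. For every Borel $f$ and every block $i$, the following hold with probability at least $1-3000\lambda(16N^2\lambda)^k/J$:*

(a) *$\hat\kappa_i<k+1/2$;*

(b) *if $R_i^*=R_i(4\lambda)$, then $\hat\kappa_i>k-1/2$.*

*Proof.* Put $w_\tau(z)=\nu\{u:f(\sqrt\ell(X_\tau+z),u)\in\mathcal N_\tau\}$. For every $h\ge1$,

$$
P(Y_{\tau+h}\in\mathcal N_\tau\mid\mathcal G_\tau)=\int w_\tau(z)\varphi_h(z)\,dz. \tag{7.2}
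$$

For the events counted in $R_i^*$, the integral is restricted to $|z|\le\sqrt\lambda/2$. We have

$$
\varphi_\lambda\ge\lambda^{-k/2}\varphi_1,\qquad \varphi_{4\lambda}(z)=2^{-k}e^{3|z|^2/(8\lambda)}\varphi_\lambda(z),\qquad e^{3/32}<1.1. \tag{7.3}
$$

In each of $R_i(\lambda)$, $R_i(4\lambda)$ and $R_i^*$, replace the indicator with index $\tau$ by its conditional expectation given $\mathcal G_{\tau-\lambda}$. Call the results $A_1$, $A_4$ and $A^*$. By (7.2), (7.3) and Lemma 6,

$$
A_1\ge\alpha:=\tfrac12(2N)^{-k}\lambda^{-k/2},\qquad A_4\ge2^{-k}A_1,\qquad A^*\le1.1\cdot2^{-k}A_1.
$$

Each centred indicator is $\mathcal G_{\tau+4\lambda}$-measurable, has conditional mean zero given $\mathcal G_{\tau-\lambda}$, and has variance at most $1/4$. Terms whose indices differ by at least $5\lambda$ are therefore uncorrelated. Each of $R_i(\lambda)-A_1$, $R_i(4\lambda)-A_4$ and $R_i^*-A^*$ thus has mean square at most $2.5\lambda/J$.

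By Chebyshev's inequality, all three are at most $2^{-k}\alpha/10$ in absolute value, except on an event of probability at most

$$
\frac{750\,\lambda\,4^k}{J\alpha^2}=\frac{3000\lambda(16N^2\lambda)^k}{J}.
$$

Outside that event,

$$
0.9A_1\le R_i(\lambda)\le1.1A_1,\qquad R_i(4\lambda)\ge0.9\cdot2^{-k}A_1,\qquad R_i^*\le1.2\cdot2^{-k}A_1.
$$

Both claims follow, since $1.1/0.9<\sqrt2$ and $0.9/1.2>1/\sqrt2$. $\square$

Put $\Delta=\sqrt k+2\sqrt{\log M}$, and let $\mathcal E$ be the event that $|X_j-X_{j-1}|\le\Delta$ and $b(U_j)\le\sqrt\ell$ for all $j\le M$. Gaussian concentration gives

$$
P(\mathcal E^c)\le M^{-1}+M\nu\{b>\sqrt\ell\}. \tag{7.4}
$$

**Lemma 8.** *Let $M\le n$ and let (3.3) hold. Suppose that $\mathcal E$ occurs, and that the points $\sqrt\ell X_j$, $iJ<j\le(i+1)J+5\lambda$, all lie in a set on which the trends are $(L,b)$-visible. Then $R_i^*=R_i(4\lambda)$.*

*Proof.* For any readout $\Pi$ and any $v\in\mathcal N(v_1,\dots,v_m)$,

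$$
|\Pi(v)-\Pi(v_m)|^2\le\sum_{j=1}^m|\Pi(v_j)-\Pi(v_m)|^2. \tag{7.5}
$$

For the linear part of $\Pi$, this follows from (2.3) and the Cauchy–Schwarz inequality. Each monotone coordinate of $\Pi(v)$ lies between the smallest and largest corresponding coordinates of the $\Pi(v_j)$, which gives the rest.

Suppose that $Y_{\tau+4\lambda}\in\mathcal N_\tau$. Applying (2.2) to both sides of (7.5) yields

$$
L^{-1}|X_{\tau+4\lambda}-X_\tau|-2\le\sqrt m\,(Lm\Delta+2).
$$

Since $m\ge9$ and $L,\Delta\ge1$, we obtain $|X_{\tau+4\lambda}-X_\tau|\le2L^2m^{3/2}\Delta$. This is at most $\sqrt\lambda/2$, by (3.3) and $\Delta^2\le8(k+\log n)$. $\square$

**Proof of Theorem 1.** By (3.2), $M=n^{o(1)}$. Hence $\Lambda M\ell^{-\gamma}\to0$, and we may use the Gaussian model. Also $K\lambda^{k+1}/J\to0$. The conclusions of Lemma 7 therefore hold for all blocks at once with probability tending to one, uniformly in $f$. This proves (i).

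For (ii), note that (3.3) and $5\lambda\le J$ hold for large $n$, and that (7.4) tends to zero by the moment condition on $b$. By Lemmas 7 and 8, it remains to show that, with probability tending to one, some block stays inside a ball on which the trends are visible.

Let $a_n=\lfloor\log_4(K-1)\rfloor$, and consider the blocks $i=4^a$ for integers $a\in[a_n/2,a_n]$. Apply Condition 2 with $s_a=2^a\sqrt{J\ell}$, and write the resulting ball as $\{x:|x/s_a-c_a|\le\epsilon\}$, where $|c_a|\le1$.

The vectors $\zeta_a=2^{-a}J^{-1/2}X_{4^aJ}$ are standard Gaussian, with $\mathrm{Cov}(\zeta_a,\zeta_{a'})=2^{-|a-a'|}I_k$. The events $E_a=\{|\zeta_a-c_a|\le\epsilon/2\}$ have probabilities bounded below by a positive constant. Expanding their indicators in Hermite polynomials gives

$$
|\mathrm{Cov}(1_{E_a},1_{E_{a'}})|\le2^{-|a-a'|}.
$$

By Chebyshev's inequality, the probability that no $E_a$ occurs is $O(1/a_n)$.

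Finally, Doob's inequality gives

$$
P\Big(\max_{j\le2J}|X_{4^aJ+j}-X_{4^aJ}|\ge\epsilon2^{a-1}\sqrt J\Big)\le8k\epsilon^{-2}4^{-a}.
$$

The sum of these bounds over $a\ge a_n/2$ tends to zero. So, with probability tending to one, some $E_a$ occurs and block $4^a$ stays in its ball. $\square$

We next verify Remark 1. If $\varrho$ is the weakly differentiable density of $e_t$, write $S=(\operatorname{grad}\varrho)/\varrho$ for its score and $\mathcal I=E|S(e_t)|^2<\infty$.

**Lemma 9.** *Let $V=\sum_jG_je_j$ be a finite sum, with $\Sigma=\sum_jG_jG_j'\ge\sigma^2I$ for some $\sigma>0$. For all $v$ and all $\omega\ne0$,*

$$
d_{TV}(\mathcal L(V+v),\mathcal L(V))\le\mathcal I^{1/2}|v|/\sigma,\qquad |Ee^{i\omega'V}|\le\mathcal I^{1/2}/(\sigma|\omega|).
$$

*Proof.* Put $v_j=G_j'\Sigma^{-1}v$. Then $\sum_jG_jv_j=v$ and $\sum_j|v_j|^2\le|v|^2/\sigma^2$. Let $\chi$ be smooth, with bounded gradient and $|\chi|\le1$. The scores are independent with mean zero, so integration by parts gives

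$$
|E\,v'\operatorname{grad}\chi(V)|=\Big|E\,\chi(V)\sum_jv_j'S(e_j)\Big|\le\mathcal I^{1/2}|v|/\sigma.
$$

Applying this to translates of $\chi$ and integrating from $0$ to $v$ proves the first claim. For the second, take $\chi(x)=e^{i\omega'x}$ and $v=\omega$. $\square$

**Lemma 10.** *The process (3.1) satisfies Condition 1 with $\gamma=1/8$, $\nu=\mathcal L(u_0)$ and $\mathcal F_t=\sigma(e_s:s\le t)$.*

*Proof.* By stationarity we may take $t=0$, and it suffices to treat large $\ell$. After restricting $u_t$ to the subspace in which it lies, we may assume that $\mathrm{Var}(u_0)$ is nonsingular. Write $(\ell^{-1/2}x_\ell,u_\ell)=V^++V^-$, where

$$
V^+=\sum_{j=0}^{\ell-1}\Big(\ell^{-1/2}\sum_{i\le j}C_i\,e_{\ell-j},\ \Theta_je_{\ell-j}\Big).
$$

Then $V^+$ is independent of $\mathcal F_0$, while $V^-$ is $\mathcal F_0$-measurable. Summability gives $E|V^-|=O(\ell^{-1/2})$ and $\mathrm{Var}(V^+)\to\mathrm{diag}(I_k,\mathrm{Var}(u_0))$.

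By Lemma 9, a shift by $v$ moves the law of $V^+$ by at most $C|v|$ in total variation. Removing $V^-$ thus costs $O(\ell^{-1/2})$. The same shift bound holds for the target $V^*=(Z,u_\ell)$, where $Z\sim N(0,I_k)$ is independent of $\{e_t\}$. Indeed, $u_\ell$ is a finite sum with nonsingular covariance plus an independent remainder.

Adding independent $N(0,\delta^2I)$ noise to $V^+$ and $V^*$ therefore changes their laws by $O(\delta)$. It remains to bound $|E\chi(V^+)-E\chi(V^*)|$, where $\chi$ is an indicator function convolved with that Gaussian density. The first and third derivatives of $\chi$ are bounded by $C/\delta$ and $C/\delta^3$.

Put $l=\lceil\ell^{1/3}\rceil$, and define the independent vectors

$$
W=\ell^{-1/2}\bar C\sum_{l\le j<\ell}e_{\ell-j},\qquad \bar u=\sum_{j<l}\Theta_je_{\ell-j}.
$$

Then $E|V^+-(W,\bar u)|=O(\sqrt{l/\ell}+1/l)=O(\ell^{-1/3})$. Replace the summands of $W$ one at a time by Gaussian vectors with the same covariance. By a third-order Taylor expansion, this changes $E\chi(W,\bar u)$ by $O(\delta^{-3}\ell^{-1/2})$. The resulting vector has the law of $((1-l/\ell)^{1/2}Z,\bar u)$, which is within $O(\ell^{-1/3})$ of $V^*$ in mean.

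The total error is $O(\delta+\delta^{-1}\ell^{-1/3}+\delta^{-3}\ell^{-1/2})$. Take $\delta=\ell^{-1/8}$. $\square$

### 7.2 Proofs for Section 3.2

**Proof of Theorem 2.** Condition (3.3) implies $\lambda\ge\max(3000,16N^2)$. The exceptional probability in Lemma 7 is thus at most $\lambda^{2k+2}/J$. Since visibility is global, Lemma 8 applies whenever $\mathcal E$ occurs. Adding (7.4) and the cost of passing to (7.1) gives

$$
P(\hat r\ne r)\le2\Lambda M\ell^{-\gamma}+M^{-1}+\lambda^{2k+2}/J,
$$

which implies (3.4).

For the second claim, recall that $m\le9p$ and $k\le p$. For large $n$, the right side of (3.3) is then at most $(pL\log n)^4-1$. So (3.5) implies (3.3). Moreover $\lambda^{2k+2}/J\le n^{-\beta/2}$ and $M=O(n^\beta)$. Hence

$$
M\ell^{-\gamma}=O(n^{\beta(1+\gamma)-\gamma})=O(n^{-\beta}),
$$

and the claim follows from (3.4). $\square$

### 7.3 Proofs for Section 4

Put $H_i=d_i-1/2\in(0,1)$, $D=\mathrm{diag}(h^{H_i})$ and $\mathcal F_t=\sigma(e_s:s\le t)$.

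**Lemma 11.** *Let Condition 3 hold with $k\ge1$. Then $x_{t+h}-x_t=D(\mu_t+\xi_t)$, where:*

(a) *$\mu_t$ is $\mathcal F_t$-measurable, and $E|\mu_t|^2\le C$ uniformly in $t$ and $h$;*

(b) *$\xi_t$ is independent of $\mathcal F_t$, and its law does not depend on $t$. As $h\to\infty$, its density converges uniformly to a nondegenerate Gaussian density, and the densities of its subvectors remain bounded.*

*Proof.* Let $\Phi_j$ have $i$th row $\Phi_j^{(i)}=\sum_{l\le j}a_{j-l}(d_i)C_l^{(i)}$. The innovations after time $t$ contribute

$$
\xi_t=D^{-1}\sum_{j=0}^{h-1}\Phi_je_{t+h-j},
$$

and $\mu_t$ is the conditional mean of $D^{-1}(x_{t+h}-x_t)$ given $\mathcal F_t$.

We use the relations $a_l(d)\sim l^{d-1}/\Gamma(d)$ and $a_l(d)-a_{l-1}(d)=O(l^{d-2})$, and set $a_l=0$ for $l<0$. Since $z_t$ has a bounded spectral density,

$$
E(x_{i,t+h}-x_{it})^2\le C\sum_{l\ge-h}\{a_{l+h}(d_i)-a_l(d_i)\}^2\le C\sum_{l=1}^{2h+1}l^{2d_i-2}+Ch^2\sum_{l>h}l^{2d_i-4}.
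$$

The right side is at most $Ch^{2H_i}$, because $1/2<d_i<3/2$. This proves (a).

For (b), we first note that

$$
\Phi_j^{(i)}=j^{d_i-1}\{\bar C^{(i)}/\Gamma(d_i)+o(1)\}.
$$

The terms with $l\le j/2$ give the limit by dominated convergence. The others contribute $\max(1,j^{d_i-1})\,o(1/j)=o(j^{d_i-1})$. Consequently $\max_{j<h}\|D^{-1}\Phi_j\|\to0$, and

$$
\mathrm{Var}(\xi_t)\to\Sigma=\int_0^1G(s)\bar C\bar C'G(s)\,ds>0,\qquad G(s)=\mathrm{diag}\{s^{d_i-1}/\Gamma(d_i)\}.
$$

By Lindeberg's theorem, $\xi_t$ converges in law to $N(0,\Sigma)$.

Split the sum defining $\xi_t$ by the residue of $j$ modulo $k+1$. The $k+1$ parts are independent, and each has covariance tending to $\Sigma/(k+1)$. By Lemma 9, for large $h$ the characteristic function of $\xi_t$ is bounded by $C(1+|\omega|)^{-k-1}$. This bound is integrable on $\mathbb R^k$ and on every coordinate subspace. Fourier inversion and dominated convergence complete the proof. $\square$

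Let $Q^x$ be defined like $Q$, with $x_t$ in place of $y_t$, and put

$$
\Psi(\rho)=\prod_{i=1}^k\min(1,\rho h^{-H_i}).
$$

The function $\Psi$ is nondecreasing, and $\Psi(A\rho)\le A^k\Psi(\rho)$ for $A\ge1$.

**Lemma 12.** *Under Condition 3, $\sup_{\rho\ge1}|\log\{Q^x(\rho)/\Psi(\rho)\}|=O_p(1)$.*

*Proof.* The case $k=0$ is trivial. Let $P_t(\rho)=P(|x_{t+h}-x_t|\le\rho\mid\mathcal F_t)$, and let $\bar P(\rho)$ be its average over $1\le t\le n-h$.

The event in question implies $|\mu_{ti}+\xi_{ti}|\le\rho h^{-H_i}$ for every $i$ with $h^{H_i}>\rho$. Hence $P_t(\rho)\le C\Psi(\rho)$, by Lemma 11(b).

Conversely, the event occurs if $|\mu_{ti}+\xi_{ti}|\le k^{-1/2}\min(1,\rho h^{-H_i})$ for all $i$. So for each $A$ there is $c_A>0$ such that, for large $n$ and all $t$ and $\rho$,

$$
P_t(\rho)\ge c_A\Psi(\rho)1(|\mu_t|\le A).
$$

By Lemma 11(a) and Markov's inequality, at least half of the $t$ satisfy $|\mu_t|\le A$, with probability at least $1-C/A^2$. On that event,

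$$
c_A/2\le\bar P(\rho)/\Psi(\rho)\le C\quad\text{for all }\rho. \tag{7.6}
$$

The variables $1(|x_{t+h}-x_t|\le\rho)-P_t(\rho)$ have variance at most $C\Psi(\rho)$, and are uncorrelated at lags of $h$ or more. For $\rho\ge1$ we have $\Psi(\rho)\ge h^{-k}$. Thus

$$
E\Big\{\frac{Q^x(\rho)-\bar P(\rho)}{\Psi(\rho)}\Big\}^2\le\frac{Ch}{n\Psi(\rho)}\le\frac{Ch^{k+1}}n\le\frac Ch.
$$

Summing over the $O(\log h)$ powers of $2$ in $[1,2h]$, and using (7.6), proves the claim on that grid. Monotonicity and $\Psi(2\rho)\le2^k\Psi(\rho)$ extend it to $[1,h]$. For $\rho>h$, we have $\Psi(\rho)=1$ and $Q^x(h)\le Q^x(\rho)\le1$. $\square$

**Proof of Theorem 3.** The quantity $h^\theta$ grows faster than any power of $\log n$. So, with probability tending to one, $h^\theta\ge2\max(b_n,L_n)$. Condition 4 then gives

$$
Q^x\{\rho/(2L_n)\}\le Q(\rho)\le Q^x(2L_n\rho),\qquad\rho\ge h^\theta.
$$

By Lemma 12, it follows that

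$$
\log\hat V_j=\log\max_{h^\theta\le\rho\le h}\rho^{-j}\Psi(\rho)+O_p(1).
$$

For $j=0$ the maximum equals one. For $1\le j\le k$, take $n$ so large that $\theta<H_k$. We have $\Psi(\rho)\le\rho^jh^{-(H_1+\dots+H_j)}$, with equality at $\rho=h^{H_j}$. The maximum is therefore $h^{-(H_1+\dots+H_j)}$. For $j>k$ it is attained at $\rho=h^\theta$, and equals $h^{-(H_1+\dots+H_k)-(j-k)\theta}$.

Taking successive ratios gives

$$
\hat d_j=d_j+O_p(1/\log n)\quad(j\le k),\qquad \hat d_j=\tfrac12+\theta+O_p(1/\log n)\quad(j>k).
$$

Both conclusions follow, since $\theta\to0$ and $\theta\log n\to\infty$. $\square$

### 7.4 Proofs for Section 5

**Lemma 13.** *Let $0<\eta<d-3/2-2/k$. Almost surely there are $c,C>0$ such that*

$$
|x_t-x_s|\ge c(t-s)t^\eta,\qquad |x_t|\le Ct^d,\qquad\text{for all }0\le s<t. \tag{7.7}
$$

*Proof.* The coefficient of $e_{1i}$ in $x_{1t}-x_{1s}$ is $\sum_{l=s+1}^ta_{l-i}(d-1)$, a sum of nonnegative terms. If $1\le i\le t/4$ and $t/2\le l\le t$, then $a_{l-i}(d-1)\ge ct^{d-2}$. At least $(t-s)/2$ values of $l$ in the sum lie in this range. Hence, for $t\ge4$,

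$$
\mathrm{Var}(x_{1t}-x_{1s})\ge c(t-s)^2t^{2d-3}.
$$

The $k$ components are independent and Gaussian, so

$$
P\{|x_t-x_s|\le(t-s)t^\eta\}\le Ct^{-k(d-3/2-\eta)}.
$$

This is summable over the pairs $s<t$. The first inequality in (7.7) follows from the Borel–Cantelli lemma, since the $x_t$ are almost surely distinct. The second follows in the same way from $\mathrm{Var}(x_{1t})=O(t^{2d-1})$. $\square$

We now construct a random Lipschitz function. Let $\chi(x)=\prod_{i=1}^k(1-|x_i|)_+$. For $j\in\mathbb Z$ and $a\in\mathbb Z^k\setminus\{0\}$, put

$$
\chi_{ja}(x)=\chi(2^{-j}x-a),\qquad \omega_{ja}=1+|j|+\log(1+|a|).
$$

With independent standard normal variables $Z_{ja}$, independent also of all the series, define

$$
g(x)=\sum_{j}\sum_a2^j\omega_{ja}^{-2}Z_{ja}\chi_{ja}(x). \tag{7.8}
$$

By the Borel–Cantelli lemma, almost surely $\sup_{j,a}|Z_{ja}|\omega_{ja}^{-1/2}<\infty$. The inner sum in (7.8) is then a multilinear interpolant, on a grid of mesh $2^j$, of values bounded by $C2^j(1+|j|)^{-3/2}$. It vanishes at the origin and has Lipschitz constant at most $C(1+|j|)^{-3/2}$. Hence $g$ is almost surely Lipschitz.

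**Lemma 14.** *Fix a path satisfying (7.7), and let $0<\eta'<\eta$. Let $\Gamma_n$ be the covariance matrix of $\{g(x_t)-g(x_{t-1})\}_{t=1}^n$. There is $c>0$, depending on the path but not on $n$, such that*

$$
\Gamma_n\ge c\,\mathrm{diag}(t^{2\eta'}:1\le t\le n).
$$

*Proof.* We first show that any sequence $\phi_0=0,\phi_1,\dots,\phi_n$ has a representation

$$
\phi_t=\sum_{j,a}c_{ja}\chi_{ja}(x_t),\qquad \sum_{j,a}4^{-j}\omega_{ja}^4c_{ja}^2\le C\sum_{t=1}^nt^{-2\eta'}(\nabla\phi_t)^2. \tag{7.9}
$$

*Construction.* For $x\in\mathbb R^k$, let $F(x)=\phi_t$, where $x_t$ is the nearest of $x_0,\dots,x_n$ to $x$. Ties go to the smallest index. Let $F_j$ be the multilinear interpolant of $F$ on the grid $2^j\mathbb Z^k$.

For all sufficiently negative $j$, $F_j(x_t)=\phi_t$. As $j\to\infty$, $F_j(x_t)\to F(0)=0$, because $F$ is bounded. The grids are nested, so

$$
F_j-F_{j+1}=\sum_{a\ne0}\{F(2^ja)-F_{j+1}(2^ja)\}\chi_{ja}.
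$$

Let $c_{ja}$ be the coefficient in braces if $\chi_{ja}(x_t)\ne0$ for some $t\le n$, and zero otherwise. Summing over $j$ gives the identity in (7.9).

*Size of one coefficient.* Suppose that $c_{ja}\ne0$. Then some $x_t$ is within $\sqrt k\,2^j$ of $2^ja$. Also, $F_{j+1}(2^ja)$ is an average of values of $F$ at nodes within $\sqrt k\,2^j$ of $2^ja$. So every value of $F$ that enters $c_{ja}$ equals $\phi_s$ for some $s$ with

$$
|x_s-2^ja|\le3\sqrt k\,2^j. \tag{7.10}
$$

Let $S=S_{ja}$ and $T=T_{ja}$ be the first and last $s\in\{0,\dots,n\}$ satisfying (7.10). Then $S<T$, and by the Cauchy–Schwarz inequality,

$$
c_{ja}^2\le(T-S)\sum_{S<t\le T}(\nabla\phi_t)^2. \tag{7.11}
$$

By (7.7) and (7.10), $(T-S)T^\eta\le C2^j$. Hence $j\ge j_0$ for some $j_0$ independent of $n$, and $\log T\le C(1+|j|)$. Since $|a|\le2^{-j}|x_T|+3\sqrt k$, the growth bound in (7.7) gives $\omega_{ja}\le C(1+|j|)$.

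*Summation.* Choose $\delta\in(0,\eta)$ with $(\eta-\delta)/(1+\delta)=\eta'$. If $S<t\le T$, then $T\ge\max(t,T-S)$, so $(T-S)^{1+\delta}t^{\eta-\delta}\le C2^j$. Thus

$$
T-S\le N_{jt}:=C2^{j/(1+\delta)}t^{-\eta'}.
$$

For given $j$ and $t$, there are at most $N_{jt}$ possible values of $T$. By (7.10), each value corresponds to a bounded number of nodes $a$. Therefore (7.11) yields

$$
\sum_{j,a}4^{-j}\omega_{ja}^4c_{ja}^2\le C\sum_t(\nabla\phi_t)^2\sum_{j\ge j_0}(1+|j|)^44^{-j}N_{jt}^2\le C\sum_tt^{-2\eta'}(\nabla\phi_t)^2.
$$

This proves (7.9).

*Conclusion.* For $v\in\mathbb R^n$, put $s_{ja}=\sum_tv_t\{\chi_{ja}(x_t)-\chi_{ja}(x_{t-1})\}$. Then $v'\Gamma_nv=\sum_{j,a}4^j\omega_{ja}^{-4}s_{ja}^2$. Applying (7.9) with $\nabla\phi_t=t^{2\eta'}v_t$ gives

$$
\sum_tt^{2\eta'}v_t^2=\sum_{j,a}c_{ja}s_{ja}\le\Big(C\sum_tt^{2\eta'}v_t^2\Big)^{1/2}(v'\Gamma_nv)^{1/2},
$$

and the lemma follows. $\square$

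**Proof of Theorem 4.** (i) Choose $\eta$ as in Lemma 13. Almost surely $\max_{l\le t}|\nabla w_l|\le Ct^\eta$ for all $t$. By (7.7), $|w_t-w_s|\le C|x_t-x_s|$ for all $s$ and $t$. Hence

$$
|x_t-x_s|\le|y_t-y_s|\le(1+C)|x_t-x_s|,
$$

with $C$ almost surely finite and free of $n$. This is Condition 4 for the trends $x_t$. For the trends $(x_t',w_t)'=y_t$ it is trivial.

(ii) Choose $1/4<\eta'<\eta<d-3/2-2/k$, and draw $g$ from (7.8). Condition on the path $x=\{x_t\}$, which has the same law under both hypotheses. Difference the last component of $y_t$, taking its value at time zero to be $0$. This transformation is invertible.

After averaging over $g$, the differenced vector is centred Gaussian. Its covariance is $\Sigma_0=\Gamma_n+\Xi$ under the first hypothesis and $\Sigma_1=\Gamma_n+I_n$ under the second. Here $\Xi$, the covariance of the differenced white noise, is nonnegative definite and tridiagonal with bounded entries.

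Put $W=I_n-\Xi$ and $D_n=\mathrm{diag}(t^{2\eta'})$. By Lemma 14, both $\Sigma_0^{-1}$ and $\Sigma_1^{-1}$ are at most $CD_n^{-1}$. The sum of the two Kullback–Leibler divergences between the Gaussian laws is therefore

$$
\tfrac12\mathrm{tr}(\Sigma_0^{-1}W\Sigma_1^{-1}W)\le C\,\mathrm{tr}(D_n^{-1}WD_n^{-1}W)\le C\sum_{t\ge1}t^{-4\eta'}<\infty.
$$

Let $\kappa(x)$ be its supremum over $n$, which is finite almost surely.

For any test between two laws with Kullback–Leibler divergence at most $\kappa$, the two error probabilities sum to at least $\frac12e^{-\kappa}$ (Tsybakov 2009, Lemma 2.6). Averaging over $x$, we find that for every $n$ and every test $\psi_n$,

$$
E_g\{P_{0,g}(\psi_n=1)+P_{1,g}(\psi_n=0)\}\ge\tfrac12Ee^{-\kappa(x)}>0.
$$

If the expression in braces tended to zero for every Lipschitz $g$, then so would its expectation, by dominated convergence. This is a contradiction. $\square$
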